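\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sq}{Sq}

\title{\bf Exact Limits of Stable Eigenspace Smoothing in Dense Block Models, with Application to Multilayer-Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities in a multilayer-dynamic network can be estimated by smoothing the leading eigenspaces of its component networks. The MuDySC method of Huang et al.\ does this with an iteration that is a global contraction when the smoothing is weak. We ask how much accuracy any method with such a guarantee can gain. We consider all smoothers that leave unanimous inputs unchanged and are $\Lambda$-Lipschitz in each input projection. Take independent, dense, symmetric block models with a common partition into a fixed number of equal communities, and let the signal strength $\theta$ equal one at the single-network spectral threshold. For fixed $\Lambda\ge1$, as the numbers of nodes and networks grow, the best expected overlap with the community eigenspace tends to exactly $\sin^2\min\{\Lambda\phi,\pi/2\}$, where $\cos\phi=\min\{1,1/\theta\}$. Hence no smoother with bounded $\Lambda$ lowers the spectral threshold, however many networks it uses. The cause is topological: every continuous unanimous rule for combining subspaces of a large enough ambient space has one input that can overrule all the others. Under its published global convergence condition, MuDySC asymptotically multiplies the static overlap by at most $4.4$.
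\end{abstract}

\section{Introduction}\label{sec1}

Many data sets consist of a collection of networks on the same nodes. International trade, for example, gives one network for each product and year. A single network may be too noisy to reveal its communities, and the purpose of a joint analysis is to let it borrow information from the others.

There are two main spectral approaches. One aggregates the adjacency matrices or their squares before computing eigenvectors \citep{bc,leilin}. It can succeed even when no individual network is informative. The other computes an eigenspace for each network and then combines the eigenspaces. \citet{fan} averaged projection matrices for distributed principal component analysis. \citet{liu} introduced PisCES, which smooths projection matrices over time, and \citet{kim} applied it to vector autoregressions. \citet{huang} introduced MuDySC, which smooths over time and layers with weights $\alpha$ and $\beta$.

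\citet{huang} proved that their iteration is a global contraction when $2\alpha+\beta<1/(1+2\sqrt2)$, and they describe this condition as conservative. One might hope that a better proof, penalty or update rule would combine global contraction with strong sharing of information. For vectors these goals do not conflict: the mean of $N$ observations divides the variance by $N$ and is $1/N$-Lipschitz in each observation. We show that they do conflict for subspaces. Our results concern \emph{unanimous} smoothers, which return $U$ when every input equals $U$. We assume no symmetry among the inputs and no invariance under rotations or relabeling.

\begin{itemize}
\item First, for subspaces of dimension $K\ge2$ in $\mathbb R^n$ with $n>K^2+K$, every continuous unanimous smoother has a dictator. Whatever the other inputs are, this one input can make the output orthogonal to any given $K$-dimensional subspace. If $n$ is not a power of two, it can produce every output.

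\item Second, and this is the main result, we find the exact asymptotic trade-off between the Lipschitz constant $\Lambda$ and eigenspace accuracy in dense symmetric block models. The eigenspace of one network is tilted toward the truth by an angle $\phi$. With any number of networks, a $\Lambda$-Lipschitz smoother can increase this angle to at most $\Lambda\phi$. An explicit smoother attains the bound when many networks share a partition.

\item Third, if all but one of sufficiently many eigenspaces are exactly right, and the remaining one is uniformly distributed noise in an unknown position, the best overlap has order $\min\{1,\Lambda^2/n\}$.
\end{itemize}

Applied to MuDySC, the second result shows that the method does not lower the spectral threshold in its guaranteed range. Neither does any unanimous redesign that is a global contraction and Lipschitz in the data, with constants independent of $n$.

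The closest earlier results come from topological social choice. \citet{eckmann} and \citet{weinberger} studied obstructions to continuous symmetric means, and \citet{chich} and \citet{bary} obtained topological dictators for spheres and related spaces. Those results are qualitative and concern worst-case inputs. We need a dictator on Grassmannians, and we must show that it limits accuracy on typical random graphs. We know of no earlier statistical lower bound of this kind. Our cohomology calculation follows the approach of \citet{adams} to maps between classifying spaces. Combining topology with concentration of measure goes back to \citet{gm} and \citet{gromov}, and we use an increment estimate of \citet{schechtman}. The idea that approximate eigenvectors must look Gaussian appears in \citet{bs}, and our universality step adapts the interpolation of \citet{ch}. The single-network overlap is classical \citep{bgn,nn}.

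Section~\ref{sec2} states the theorems, Section~\ref{sec3} applies them to MuDySC, and Section~\ref{sec4} discusses their scope. The theorems are proved in the Appendix.

\section{Stable smoothing of eigenspaces}\label{sec2}

\subsection{Setting}

Fix $K\ge2$ and put $k=K-1$. We identify a subspace with its orthogonal projection. Let $\cG_r(E)$ be the set of $r$-dimensional subspaces of $E$, and let $\cG=\cG_K(\mathbb R^n)$. Write $\Pi_K(H)$ for the projection onto the top $K$ eigenvectors of $H$, and put $J=\one\one^\top/n$.

We index the $N=MT$ networks, from $M$ layers and $T$ time points, by $v=1,\dots,N$. As in \citet{huang}, a network with adjacency matrix $A_v$ and degree matrix $D_v$ is summarized by
\[
U_v=\Pi_K\bigl(D_v^{-1/2}A_vD_v^{-1/2}\bigr).
\]
Ties are broken uniformly at random, and $0^{-1/2}$ is read as $0$. For $\bU,\bU'\in\cG^N$, let $d(\bU,\bU')=\sum_v\|U_v-U_v'\|_F$.

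\begin{definition}
A \emph{smoother} is a map $f:\cG^N\to\cG$, which gives the estimate for one target network. It is \emph{unanimous} if $f(U,\dots,U)=U$ for all $U\in\cG$. It is \emph{$\Lambda$-stable} if $\|f(\bU)-f(\bU')\|_F\le\Lambda\,d(\bU,\bU')$ for all $\bU,\bU'$. For $\Lambda\ge1$, let $\cF_\Lambda$ be the class of unanimous $\Lambda$-stable smoothers. A \emph{slice of $f$ at $v$} is a map $g:\cG\to\cG$ obtained by fixing all inputs except $U_v$.
\end{definition}

A partition into $K$ communities is represented by the projection $P$ onto the span of their indicator vectors. This span always contains $\one$, so we measure accuracy by the \emph{overlap}
\[
\ov(X,P)=\frac{\tr(XP)-1}{k}=1-\frac{\|X-P\|_F^2}{2k}.
\]
It equals one at $X=P$, and it is near zero when $X$ consists of $\one$ and $k$ random directions.

Fix $p\in(0,1)$ and $\theta\ge0$, and let $\nu=\sqrt{p(1-p)}$. For a partition into $K$ communities of equal size, we write $A\sim\mathrm{SBM}(P,\theta)$ if the edges are independent and
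\[
\mathbb P(A_{ij}=1)=p+\theta\nu\sqrt n\,(P-J)_{ij},\qquad i<j.
\]
The within- and between-community probabilities differ by $K\theta\nu/\sqrt n$, and $\theta=1$ is the spectral (Kesten--Stigum) threshold. Define
\[
\bar\theta=\max\{\theta,1\},\qquad \phi=\arccos(1/\bar\theta).
\]
The overlap of the static estimate $U_v$ tends to $\sin^2\phi=1-\bar\theta^{-2}$.

Constants $c,C>0$ depend only on $K,p,\theta$. An event holds \emph{with overwhelming probability} if, for every $r>0$, it fails with probability at most $n^{-r}$ once $n\ge n_0(r,K,p,\theta)$.

\subsection{Existence of a dictator}

\begin{theorem}[Dictator]\label{thm1}
Let $n>K^2+K$, and let $f$ be a continuous unanimous smoother. There is an index $v$ such that every slice $g$ of $f$ at $v$ has the following properties.

\textnormal{(a)} For every $P\in\cG$ there is $U\in\cG$ with $g(U)P=0$.

\textnormal{(b)} If $n$ is not a power of two, then $g$ maps onto $\cG$.
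\end{theorem}

\emph{Proof sketch of Theorem~\ref{thm1}}: The output subspaces form a vector bundle over $\cG^N$. Its Stiefel--Whitney polynomial splits into linear factors, and unanimity almost determines them. For one input, the resulting classes force certain sections to vanish somewhere. Appendix~\ref{appA} gives the proof.

\begin{remark}
If a jointly continuous objective on $\cG^N\times\cG^N$ has a unique minimizer for every input, then by compactness the minimizer is continuous in the input. Theorem~\ref{thm1} therefore applies to every such objective that leaves unanimous data unchanged.
\end{remark}

\subsection{The trade-off between stability and accuracy}

The input that overrules the others in Theorem~\ref{thm1} need not come from a graph. The next theorem shows that ordinary sampling noise already makes the dictator limit the accuracy of a stable smoother.

\begin{theorem}[Exact trade-off]\label{thm2}
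Fix $K\ge2$, $p\in(0,1)$ and $\theta\ge0$.

\textnormal{(a)} Let $N\ge1$, $\Lambda\ge1$ and $f\in\cF_\Lambda$ be arbitrary; they may depend on $n$. There is an index $v$, depending only on $f$, with the following property. If $A_v\sim\mathrm{SBM}(P,\theta)$ is independent of the other inputs, then for each deterministic $P^*\in\cG$, with overwhelming probability,
\begin{equation}\label{eq:main}
\ov(f(\bU),P^*)\le\sin^2\min\{\Lambda\phi,\pi/2\}+3\Lambda n^{-1/200}.
\end{equation}

\textnormal{(b)} Let $A_1,\dots,A_N$ be independent samples from $\mathrm{SBM}(P,\theta)$, and fix $\Lambda\ge1$. If $n\to\infty$ and $N\to\infty$, at any relative rate, then
\[
\sup_{f\in\cF_\Lambda}\E\,\ov(f(\bU),P)\longrightarrow\sin^2\min\{\Lambda\phi,\pi/2\}.
\]
For $\theta\le1$ the static estimate attains the limit. For $\theta>1$ it is attained by an explicit smoother that does not use $P$, $p$ or $\theta$.
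\end{theorem}

\emph{Proof sketch of Theorem~\ref{thm2}}: Topology shows that every subspace of $\one^\perp$ of dimension $K^2+K$ contains some $Y$ for which the input $J+Y$ gives overlap at most zero. By concentration, most $Y$ give nearly the same. We then show that the eigenspace of a block model lies within angle $\phi+o(1)$ of any prescribed set containing half of these pure-noise inputs. Stability lets the output move only $\Lambda$ times as far. Conversely, the optimal smoother rotates one eigenspace toward the consensus of the others. Appendix~\ref{appB} gives the proof.

\begin{remark}
Part \textnormal{(a)} holds even if $f$ is designed with knowledge of $P$ and all other inputs equal $P$. By part \textnormal{(b)}, for fixed $\Lambda>1$, consistent estimation of $P$ within $\cF_\Lambda$ is possible exactly when $\theta\ge1/\cos(\pi/(2\Lambda))$. Without stability, averaging the projections and applying $\Pi_K$ is consistent for every $\theta>1$, as the proof shows.
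\end{remark}

The exponent $1/200$ is not optimized. For uniformly distributed noise we obtain the sharp order. Given $P$, let $\bU^{(v)}$ have all entries equal to $P$ except the $v$th, which is $J+Y$ with $Y$ uniform on $\cG_k(\one^\perp)$.

\begin{theorem}[One uninformative eigenspace]\label{thm3}
There are $c,C,N_0>0$, depending only on $K$, such that for $n>K^2+K$, $N\ge N_0$, $\Lambda\ge1$ and every $P\in\cG$ containing $\one$,
\[
c\min\{1,\Lambda^2/n\}\le\sup_{f\in\cF_\Lambda}\min_v\E\,\ov\bigl(f(\bU^{(v)}),P\bigr)\le C\min\{1,\Lambda^2/n\}.
\]
\end{theorem}

\section{Application to MuDySC}\label{sec3}

Consider an iteration $\bX^{l+1}=\Psi(\bU,\bX^l)$ on $\cG^N$. Assume that $\Psi(\bU,\bU)=\bU$ whenever all entries of $\bU$ agree, and that for some $b\ge1$ and $\rho\ge0$,
\begin{equation}\label{eq:iter}
d\bigl(\Psi(\bU,\bX),\Psi(\bU',\bX')\bigr)\le b\,d(\bU,\bU')+\rho\,d(\bX,\bX')
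\end{equation}
for all arguments. The MuDySC update is
\[
\Psi_v(\bU,\bX)=\Pi_K\Bigl(U_v+\sum_uw_{vu}X_u\Bigr).
\]
Here $w_{vu}=\alpha$ for adjacent time points of one layer, $w_{vu}=\beta/(M-1)$ for distinct layers at one time point, and $w_{vu}=0$ otherwise. PisCES with fixed $K$ is the case of a single layer.

\begin{corollary}\label{cor1}
Let $A_v\sim\mathrm{SBM}(P_v,\theta)$ be independent, with possibly different partitions. Fix a target network, and let $P^*$ be its community projection.

\textnormal{(a)} Under the assumptions above, if $\rho<1$, the target component of the limit satisfies \eqref{eq:main} with $\Lambda=b/(1-\rho)$. For any $\rho$, that of the $l$th iterate from $\bX^0=\bU$ satisfies \eqref{eq:main} with $\Lambda=(b+\rho)^l$.

\textnormal{(b)} If $s=2\alpha+\beta<1$, MuDySC satisfies these assumptions with $b=1/(1-s)$ and $\rho=s/(1-s)$. If $s<1/(1+2\sqrt2)$, then for all $M$ and $T$ its estimate $X$ for the target satisfies, with overwhelming probability,
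\[
\ov(X,P^*)\le4.4\sin^2\phi+7n^{-1/200}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:iter} to the fixed points for $\bU$ and $\bU'$, or inductively to the iterates. This gives the stated stability constants. These maps are unanimous, so Theorem~\ref{thm2}(a) proves (a).

In (b), the unanimity condition is immediate. By Weyl's inequality, the argument of $\Pi_K$ has $K$ eigenvalues in $[1,\infty)$ and the rest in $[0,s]$. On such matrices $\Pi_K$ is $1/(1-s)$-Lipschitz, by Lemma~\ref{lem:normal}. Summing over $v$ gives \eqref{eq:iter}. For $s<1/(1+2\sqrt2)$ we get $\Lambda=1/(1-2s)<2.095$. Finally, $\sin\min\{\Lambda\phi,\pi/2\}\le\Lambda\sin\phi$.
\end{proof}

For $\theta\le1$, an expected overlap bounded below by a positive constant therefore requires $b/(1-\rho)$ to grow as a power of $n$ in the contractive case. For fixed $b$ and $\rho$, contractive or not, it requires at least order $\log n$ iterations from the static estimates. By a union bound, part (b) also holds simultaneously over any grid of polynomially many pairs $(\alpha,\beta)$ in the stated range. Choosing among them by cross-validation cannot avoid the bound.

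\section{Conclusion}\label{sec4}

We determined how much a globally stable, unanimous smoother can improve a spectral estimate in dense symmetric block models. It can multiply the angle $\phi$ by its Lipschitz constant, and no more. A method that is to recover the eigenspace below the single-network threshold must give up unanimity, give up a dimension-free global Lipschitz bound, or use more than the leading eigenspaces.

The results have three limitations. They concern the eigenspace passed to $K$-means, and they do not bound the misclassification rate of arbitrary post-processing. They require stability on all of $\cG^N$, so they do not restrict methods that are stable only near typical data. Finally, Theorem~\ref{thm2} is proved only for fixed $K$, fixed edge density and equal community sizes. Sparse networks, and the optimal error term in \eqref{eq:main}, remain open.

\appendix
\setcounter{equation}{0}
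\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\section*{Appendix}

Appendices~\ref{appA}, \ref{appB} and \ref{appC} prove the three theorems, and Appendix~\ref{appD} states the auxiliary results. For characteristic classes we refer to \citet{ms}. For concentration on the sphere and the inequalities of Dudley, Talagrand and Bernstein we refer to \citet{versh}.

\section{Proof of Theorem~\ref{thm1}}\label{appA}

Cohomology has coefficients in $\mathbb F_2$. Let $\gamma$ be the tautological bundle over $\cG$, and let $w=1+w_1+\cdots$ denote the total Stiefel--Whitney class.

\begin{lemma}\label{lem:sw}
Under the assumptions of Theorem~\ref{thm1}, there is an index $v$ such that every slice $g$ at $v$ satisfies
\[
\textnormal{(I)}\quad w(g^*\gamma)=w(\gamma)\qquad\text{or}\qquad\textnormal{(II)}\quad w(g^*\gamma)=(1+w_1(\gamma))^K.
\]
If $n$ is not a power of two, then \textnormal{(I)} holds.
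\end{lemma}

\begin{lemma}\label{lem:zero}
Let $g:\cG\to\cG$ be continuous and satisfy \textnormal{(I)} or \textnormal{(II)}. Let $P\in\cG$, and let $E\subset\one^\perp$ have dimension $K^2+K$. Then

\textnormal{(i)} $g(U)P=0$ for some $U\in\cG_K(E)$;

\textnormal{(ii)} $g(J+Y)P$ has rank at most one for some $Y\in\cG_k(E)$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm1}}: Take $v$ from Lemma~\ref{lem:sw}. Part (a) is Lemma~\ref{lem:zero}(i). The classes $w_j(\gamma)$ generate $H^*(\cG)$, so under (I) the map $g$ induces the identity on cohomology. It then has degree one modulo two and is onto. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sw}}

Introduce variables $x_{u,j}$ of degree one, for $u\le N$ and $j\le K$. The ring of polynomials symmetric in each group $x_{u,1},\dots,x_{u,K}$ is $H^*(BO(K)^N)$. It maps onto $H^*(\cG^N)$, bijectively in degrees at most $n-K$. The total Steenrod square acts by the ring homomorphism with $\Sq x=x+x^2$ on each variable.

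Let $c_j$ be the polynomial representing $w_j(f^*\gamma)$, and put $q=\sum_{j=0}^Kc_jt^{K-j}$. This represents the top class of the tensor product of $f^*\gamma$ with the tautological line bundle of $\RP^\infty$. Every rank-$K$ bundle satisfies $\Sq w_K=w\,w_K$. This identity involves only degrees at most $2K\le n-K$, so $q$ divides $\Sq q$ as a polynomial. By Lemma~\ref{lem:serre},
\[
q=\prod_{j=1}^K(t+\ell_j)
\]
for linear forms $\ell_j$ in the $x_{u,i}$.

By unanimity, the substitution $x_{u,j}\mapsto x_j$ sends $q$ to $\prod_j(t+x_j)$. Number the forms so that $\ell_j\mapsto x_j$. Permuting the variables within any group preserves $q$, and so permutes the $\ell_j$. Applying the same permutation $\pi$ in all groups must send $\ell_j$ to $\ell_{\pi(j)}$. Hence, with $s_u=\sum_jx_{u,j}$,
\[
\ell_j=\sum_u(a_ux_{u,j}+b_us_u),\qquad\sum_ua_u=1,\quad\sum_ub_u=0\quad\text{in }\mathbb F_2.
\]
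Choose $v_0$ with $a_{v_0}=1$, and exchange only $x_{v_0,1}$ and $x_{v_0,2}$. This sends $\ell_1$ to $\ell_1+x_{v_0,1}+x_{v_0,2}$. The substitution sends that form to $x_2$, so it is $\ell_2$. Thus $a_u=0$ for $u\ne v_0$, and
\begin{equation}\label{eq:roots}
\ell_j=x_{v_0,j}+\sum_ub_us_u.
\end{equation}
Passing to a slice at $v$ sets the variables of all other groups to zero. If $b_{v_0}=0$, then $v=v_0$ satisfies (I). Otherwise some $v\ne v_0$ has $b_v=1$, and it satisfies (II).

Now let $n$ not be a power of two, and suppose that $b_{v_0}=1$. Take $u\ne v_0$ with $b_u=1$. Since $f^*\gamma$ is a subbundle of a trivial bundle of rank $n$, the class $q$ divides $t^n$ in $H^*(\cG^N)[t]$. Fix all inputs other than $v_0$ and $u$. Pull the factor $v_0$ back to the manifold of $K$ ordered orthogonal lines, where the $x_{v_0,j}$ become the classes of the lines. Setting $t=\ell_1$ gives
\[
(\ell+s_u)^n=0,\qquad\ell=x_{v_0,2}+\dots+x_{v_0,K}.
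\]
The class $\ell$ is the pullback of $w_1$ from $\cG_k(\mathbb R^n)$ along an iterated projective bundle, and such a pullback is injective. By Lemma~\ref{lem:stong}, both $\ell^{n-1}$ and $s_u^{n-1}$ are nonzero. By the K\"unneth formula, $\binom nj$ is then even for all $0<j<n$. This makes $n$ a power of two, a contradiction. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:zero}}

A bundle with nonzero top Stiefel--Whitney class has no nowhere vanishing section. For $r\in\{k,K\}$ we use two submanifolds of $\cG_r(E)$. Choosing one line in each of $r$ orthogonal subspaces of dimension $r+1$ gives $(\RP^r)^r$, with generators $x_1,\dots,x_r$. Adding a varying line to a fixed subspace of dimension $r-1$ gives a copy of $\RP^{rK}$, with generator $w_1$.

For (i), the map $z\mapsto g(U)z$ is a section of $\operatorname{Hom}(P,g^*\gamma)$, whose top class is $w_K(g^*\gamma)^K$. Under (I), this restricts to $(x_1\cdots x_K)^K\ne0$ on $(\RP^K)^K$. Under (II), it restricts to $w_1^{K^2}\ne0$ on $\RP^{K^2}$.

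For (ii), let $\xi$ be the bundle over $\cG_k(E)$ with fiber $g(J+Y)$. Let $\eta$ be the tautological bundle over $\cG_k(P)\cong\RP^k$. It is the complement of the tautological line, so $w_k(\eta)$ is the nonzero top class of $\RP^k$. The map $z\mapsto g(J+Y)z$ is a section of $\operatorname{Hom}(\eta,\xi)$ over $\cG_k(E)\times\cG_k(P)$. A zero of this section is a $Y$ together with a $k$-dimensional subspace of $P$ annihilated by $g(J+Y)$, which is what we need.

Under (II), the top class restricts to $w_1^{kK}\ne0$ on $\RP^{kK}\times\{\text{point}\}$. Under (I), $w(\xi)=\prod_{j\le k}(1+x_j)$ on $(\RP^k)^k$. The top class on $(\RP^k)^k\times\cG_k(P)$ is therefore
\[
w_k(\eta)\prod_{j=1}^k\sum_{i=0}^kw_i(\eta)x_j^{k-i}=w_k(\eta)(x_1\cdots x_k)^k\ne0.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm2}}\label{appB}

Write $\sigma_2$ for the second largest singular value. Let $\dist(X,X')$ be the Euclidean norm of the vector of principal angles between $X$ and $X'$. The shortest curve in $\cG$ from $X$ to $X'$ has Frobenius length $\sqrt2\dist(X,X')$ \citep{eas}. A map that is $\Lambda$-Lipschitz in the Frobenius norm is therefore $\Lambda$-Lipschitz for $\dist$.

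\begin{lemma}\label{lem:conc}
Let $g:\cG\to\cG$ satisfy \textnormal{(I)} or \textnormal{(II)} and be $\Lambda$-Lipschitz in the Frobenius norm, with $\Lambda\ge1$. Let $P^*\in\cG$, let $F\subset\one^\perp$ have dimension at least $n-K$, and let $Y$ be uniform on $\cG_k(F)$. Then
\[
\E\,\sigma_2\bigl(g(J+Y)P^*\bigr)^2\le C\Lambda^2/n,
\]
where $C$ depends only on $K$.
\end{lemma}

\begin{lemma}\label{lem:sbm}
Let $U$ be the eigenspace of $A\sim\mathrm{SBM}(P,\theta)$, and put $\delta=n^{-1/200}$.

\textnormal{(i)} Let $\mathcal B\subset\cG_k(P^\perp)$ be a deterministic closed set of uniform measure at least $1/2$. With overwhelming probability, $\dist(U,J+Y)\le\sqrt k(\phi+2\delta)$ for some $Y\in\mathcal B$.

\textnormal{(ii)} In probability, $\tr(UJ)\to1$ and the top $K$ singular values of $UP$ tend to $1,\sin\phi,\dots,\sin\phi$.
\end{lemma}

\begin{lemma}\label{lem:opt}
There is $\varepsilon=\varepsilon(K)>0$ such that for each $\Lambda\ge1$ there is an explicit $f_\Lambda\in\cF_\Lambda$ with the following properties. Put
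\[
\Sigma=\sum_{u\ne1}U_u,\qquad Q=\Pi_K(\Sigma),\qquad\Delta=\lambda_K(\Sigma)-\lambda_{K+1}(\Sigma),
\]
and write the top $K$ singular values of $U_1Q$ as $\sin\psi_j$, with $\psi_j\in[0,\pi/2]$. Then $\|f_\Lambda(\bU)-Q\|_F\le\|U_1-Q\|_F$. If $\Delta\ge1/\varepsilon$, then
\[
\tr(f_\Lambda(\bU)Q)=\sum_{j=1}^K\sin^2\min\{\Lambda\psi_j,\pi/2\}.
\]
\end{lemma}

\emph{Proof of Theorem~\ref{thm2}}: For (a), take $v$ from Lemma~\ref{lem:sw}. Condition on the other inputs, and let $g$ be the resulting slice. By Lemma~\ref{lem:conc} and Markov's inequality, for a suitable $C$ the set
\[
\mathcal B=\bigl\{Y\in\cG_k(P^\perp):\sigma_2(g(J+Y)P^*)\le C\Lambda/\sqrt n\bigr\}
\]
has measure at least $1/2$. Choose $Y\in\mathcal B$ by Lemma~\ref{lem:sbm}(i), and put $X=g(U_v)$ and $X'=g(J+Y)$. The principal angles $\vartheta_1\ge\dots\ge\vartheta_K$ between $X$ and $X'$ satisfy
\[
\sum_j\vartheta_j^2\le k\Lambda^2(\phi+2\delta)^2.
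\]
Since $Y\in\mathcal B$, some $k$-dimensional subspace $P_1$ of $P^*$ has $\|X'P_1\|_2\le C\Lambda/\sqrt n$. The top $K$ eigenvalues of $(I-X')X(I-X')$ are the $\sin^2\vartheta_j$. Hence
\begin{align*}
\tr(XP^*)-1\le\tr(XP_1)&\le\tr\bigl((I-X')X(I-X')P_1\bigr)+C\Lambda/\sqrt n\\
&\le\sum_{j=1}^k\sin^2\vartheta_j+C\Lambda/\sqrt n.
\end{align*}
The function $x\mapsto\sin^2\min\{\sqrt x,\pi/2\}$ is nondecreasing and concave, because its derivative $\sin(2\sqrt x)/(2\sqrt x)$ decreases to zero on $(0,\pi^2/4]$. Jensen's inequality gives
\[
\ov(X,P^*)\le\sin^2\min\{\Lambda(\phi+2\delta),\pi/2\}+C\Lambda/\sqrt n.
\]
Since $\sin^2$ is $1$-Lipschitz, \eqref{eq:main} follows for large $n$.

For (b), the upper bound follows from (a) and $\ov\le1$. If $\theta\le1$, Lemma~\ref{lem:sbm}(ii) shows that $f(\bU)=U_1$ attains it. Let $\theta>1$. The matrix $\E U_1$ is invariant under all node permutations that map communities to communities. So
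\[
\E U_1=a_0J+a_1(P-J)+a_2(I-P).
\]
Lemma~\ref{lem:sbm}(ii) gives $a_0\to1$ and $a_1\to\sin^2\phi>0$, while $0\le a_2\le K/(n-K)$. By independence, $\E\|\Sigma/(N-1)-\E U_1\|_F^2\le K/(N-1)$. Weyl's inequality and Lemma~\ref{lem:dk} now give $\Delta\to\infty$ and $\|Q-P\|_F\to0$ in probability. Therefore $(\psi_1,\dots,\psi_K)\to(\pi/2,\phi,\dots,\phi)$. By Lemma~\ref{lem:opt} and bounded convergence, $f_\Lambda$ attains the limit. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:conc}}

The function $h(Y)=\sigma_2(g(J+Y)P^*)$ is $\Lambda$-Lipschitz and at most one, so we may assume that $n$ is large. Fix $E\subset F$ of dimension $K^2+K$, and let $O$ be a uniformly random orthogonal transformation of $F$. Consider the process $\zeta_Y=h(OYO^\top)$, indexed by $Y\in\cG_k(E)$. Lemma~\ref{lem:zero}(ii), applied to $OE$, gives $\min_Y\zeta_Y=0$ for every $O$.

We can pass from $Y$ to $Y'$ in $k$ steps, replacing one principal vector at a time. In one step, the two subspaces consist of a common part $Y_0$ and one of the vectors $a\cos(\vartheta/2)\pm b\sin(\vartheta/2)$. Here $\vartheta$ is a principal angle, and $a,b$ are orthonormal and orthogonal to $Y_0$. Condition on the action of $O$ on $Y_0$ and $a$. Then $Ob$ is uniform on the unit sphere of a space of dimension at least $n-2K$. The increment of $\zeta$ is an odd, $2\Lambda\vartheta$-Lipschitz function of $Ob$. It has mean zero, so its sub-Gaussian norm is at most $C\Lambda\vartheta/\sqrt n$. Adding the steps gives
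\[
\|\zeta_Y-\zeta_{Y'}\|_{\psi_2}\le C\Lambda\|Y-Y'\|_F/\sqrt n.
\]
The entropy integral of $\cG_k(E)$ depends only on $K$. By the tail form of Dudley's inequality, $\sup_{Y,Y'}|\zeta_Y-\zeta_{Y'}|$ has second moment at most $C\Lambda^2/n$. Because the minimum is zero, this supremum bounds each $\zeta_Y$. Finally, $OYO^\top$ is uniform on $\cG_k(F)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sbm}}

A \emph{frame} is an $n\times k$ matrix with orthonormal columns. Let $Z$ be a frame with $ZZ^\top=P-J$; its rows have norm $\sqrt{k/n}$. Put $e=\one/\sqrt n$ and $\lambda_*=\bar\theta+1/\bar\theta$. Matrix error terms are in operator norm.

Let $A^0$ be symmetric with independent $\mathrm{Bernoulli}(p)$ entries on and above the diagonal. Couple it to $A$ so that each off-diagonal entry differs with probability $O(n^{-1/2})$, independently. Define
\[
W=\frac{A^0-p\one\one^\top}{\nu\sqrt n},\qquad H=\theta ZZ^\top+W.
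\]

\medskip\noindent\textit{Step 1: Reduction to a near-maximizer.}
We show that, with overwhelming probability, there is a frame $V$ with $V^\top e=0$ and
\begin{equation}\label{eq:near}
\|U-J-VV^\top\|_F\le Cn^{-2/5},\qquad\tr(V^\top HV)\ge k\lambda_*-Cn^{-1/5}.
\end{equation}
The matrix Bernstein inequality gives $\|A-A^0-\theta\nu\sqrt nZZ^\top\|_2\le n^{3/10}$. Hoeffding's inequality gives $D=np(I+O(n^{-2/5}))$. Since $\|W\|_2\le3$,
\[
L:=\frac{p\sqrt n}{\nu}D^{-1/2}AD^{-1/2}=\kappa yy^\top+H+O(n^{-1/5}),
\]
where $\kappa\asymp\sqrt n$ and $y=e+O(n^{-2/5})$ is a unit vector.

We claim that $\lambda_K(L)\ge\lambda_*-Cn^{-1/5}$. For $\theta\le1$ this follows from the bound $\lambda_K(W)\ge2-n^{-1/2}$ in Lemma~\ref{lem:iso}. For $\theta>1$, put $G=(\lambda_*-W)^{-1}$. Since $m(\lambda_*)=1/\theta$, the same lemma gives
\[
(\lambda_*-H)GZ=Z(I-\theta Z^\top GZ)=O(n^{-2/5}),\qquad y^\top GZ=O(n^{-2/5}).
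\]
The singular values of $GZ$ are bounded below. Projecting its columns onto $y^\perp$ thus gives a $k$-dimensional space on which $z^\top Lz\ge(\lambda_*-Cn^{-1/5})\|z\|^2$. For such $z$ and real $a$,
\[
(z+ay)^\top L(z+ay)\ge(\kappa/2-C)a^2+(\lambda_*-Cn^{-1/5}-C/\kappa)\|z\|^2,
\]
which proves the claim.

The top eigenvector of $L$ is proportional to $D^{1/2}\one$, so it is within $O(n^{-2/5})$ of $e$ and of $y$. Each of the next $k$ unit eigenvectors $z$ therefore has $\kappa(y^\top z)^2=O(n^{-3/10})$, and hence $z^\top Hz\ge\lambda_*-Cn^{-1/5}$. Apply to these $k$ vectors the plane rotation that takes the top eigenvector to $e$. The result is a frame satisfying \eqref{eq:near}.

\medskip\noindent\textit{Step 2: The rows of $V$ are small.}
Put $x=\lambda_*+n^{-1/5}$ and $G=(x-W)^{-1}$. Then $1-\theta m(x)\ge cn^{-1/5}$. By Lemma~\ref{lem:iso}, with overwhelming probability $G\succ0$ and $I-\theta Z^\top GZ\succeq cn^{-1/5}I$. Consequently $x-H\succ0$ and
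\[
(x-H)^{-1}=G+\theta GZ(I-\theta Z^\top GZ)^{-1}Z^\top G.
\]
Every row of $GZ$ has norm $O(n^{-2/5})$, and $m(x)\le1$. So all diagonal entries of $(x-H)^{-1}$ are at most $2$. By Cauchy--Schwarz and \eqref{eq:near}, the rows $V_i$ satisfy
\begin{equation}\label{eq:rows}
\max_i\|V_i\|^2\le2\tr\bigl(V^\top(x-H)V\bigr)\le C_0n^{-1/5}.
\end{equation}
Call a frame \emph{spread} if its squared row norms are at most $C_0n^{-1/5}$.

\medskip\noindent\textit{Step 3: Comparison with Gaussian noise.}
Let $\mathcal S$ be any nonempty deterministic set of spread frames. For a symmetric matrix $W'$, define
\[
\Phi(W')=\sup_{V\in\mathcal S}\bigl\{\theta\|Z^\top V\|_F^2+\tr(V^\top W'V)\bigr\}.
\]
Let $\widetilde W$ be symmetric with independent $N(0,1/n)$ entries on and above the diagonal. We show that
\begin{equation}\label{eq:univ}
|\E\Phi(W)-\E\Phi(\widetilde W)|\le Cn^{-1/40}\log n.
\end{equation}
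At a cost of $O(1/n)$, replace $\mathcal S$ by a $1/n$-net of size at most $e^{Cn\log n}$.

Put $a=n^{1/40}$ and $I_V=\{i:\|V_i\|>a/\sqrt n\}$, so that $|I_V|\le kn/a^2$. Let $B_V$ be $VV^\top$ with its $I_V\times I_V$ block set to zero. Sub-Gaussian tails and a union bound over index sets and nets of their spheres give
\[
\E\max_{|I|\le kn/a^2}\|W_{I\times I}\|_2\le C\sqrt{\log n}/a,
\]
and the same for $\widetilde W$. Replacing $\tr(V^\top W'V)$ by $\tr(W'B_V)$ thus changes each expectation by at most $C\sqrt{\log n}/a$.

Write $\tr(WB_V)=\xi\cdot t_V$, where $\xi$ lists the entries of $\sqrt nW$ on and above the diagonal. These are independent and bounded, with mean zero and variance one. Define $\tilde\xi$ from $\widetilde W$ in the same way. Every nonzero entry of $B_V$ has an index outside $I_V$, so
\[
\|t_V\|_\infty\le Can^{-11/10},\qquad\|t_V\|_2^2\le2k/n.
\]
Put $\mu=an$, so that $\mu\|t_V\|_\infty\le1$ for large $n$. The function
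\[
\Phi_\mu(z)=\mu^{-1}\log\sum_V\exp\bigl\{\mu(\theta\|Z^\top V\|_F^2+z\cdot t_V)\bigr\}
\]
differs from the corresponding maximum by at most $C\log n/a$. Let $\langle\cdot\rangle_z$ denote the average over $V$ with weights proportional to these exponentials. Then $|\partial_i^3\Phi_\mu(z)|\le8\mu^2\langle|t_{V,i}|^3\rangle_z$. Changing $z_i$ by a bounded amount changes each weight by a bounded factor.

Let $z_s=\sqrt s\,\xi+\sqrt{1-s}\,\tilde\xi$. Gaussian integration by parts gives
\[
\frac{d}{ds}\E\Phi_\mu(z_s)=\frac12\sum_i\E\Bigl[\frac{\xi_i}{\sqrt s}\,\partial_i\Phi_\mu(z_s)-\partial_i^2\Phi_\mu(z_s)\Bigr].
\]
Expand the $i$th term around $\xi_i=0$. The first- and second-derivative terms cancel in expectation, because $\E\xi_i=0$ and $\E\xi_i^2=1$. By the two facts just noted, the remainder is at most $C\mu^2\E\langle|t_{V,i}|^3\rangle_{z_s}$. Summing over $i$ bounds the absolute value of the derivative by
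\[
C\mu^2\max_V\|t_V\|_\infty\|t_V\|_2^2\le Ca^3n^{-1/10}=Cn^{-1/40}.
\]
This proves \eqref{eq:univ}.

\medskip\noindent\textit{Step 4: The Gaussian supremum.}
Frames satisfy $\|VV^\top-V'V'^\top\|_F^2\le2\|V-V'\|_F^2$. The increments of $\tr(V^\top\widetilde WV)$ therefore have variance at most $4\|V-V'\|_F^2/n$. Let $\Gamma$ be an $n\times k$ standard Gaussian matrix. The Sudakov--Fernique inequality, in its form for processes with equal means \citep[Theorem 2.2.3]{at}, gives
\[
\E\Phi(\widetilde W)\le\E\sup_{V\in\mathcal S}\bigl\{\bar\theta\|Z^\top V\|_F^2+2\tr(\Gamma^\top V)/\sqrt n\bigr\}.
\]
Let $\Omega$ be the polar factor of $(I-P)\Gamma$. It is a uniform frame in $P^\perp$, and $\E\|\Gamma/\sqrt n-\Omega\|_F=O(n^{-1/2})$. Expanding the square shows that
\[
\bar\theta\|Z^\top V\|_F^2+2\tr(\Omega^\top V)=k\lambda_*-\bar\theta\,\mathcal E(V,\Omega)^2,\qquad
\mathcal E(V,\Omega):=\|(I-ZZ^\top)V-\Omega\cos\phi\|_F.
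\]
Also, $\Phi(W)$ is a convex and $\sqrt{2k/n}$-Lipschitz function of $\xi$. By Talagrand's inequality, it exceeds its mean by at most $n^{-1/4}$ with overwhelming probability. Combining these bounds,
\[
\sup_{V\in\mathcal S}\tr(V^\top HV)\le k\lambda_*-\E\inf_{V\in\mathcal S}\mathcal E(V,\Omega)^2+Cn^{-1/40}\log n.
\]
Compare this with \eqref{eq:near}, and recall that $\delta^4=n^{-1/50}$. With overwhelming probability, the frame of Step 1 lies outside $\mathcal S$, provided that
\begin{equation}\label{eq:crit}
\E\inf_{V\in\mathcal S}\mathcal E(V,\Omega)^2\ge\delta^4/18.
\end{equation}

\medskip\noindent\textit{Step 5: Two choices of $\mathcal S$.}
For (i), let $\mathcal S$ consist of the spread frames that make a principal angle greater than $\phi+\delta$ with every $Y\in\mathcal B$. With probability at least $1/2$ we have $\Omega\Omega^\top\in\mathcal B$. On this event, every $V\in\mathcal S$ satisfies
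\[
\mathcal E(V,\Omega)\ge\|\Omega^\top V-I\cos\phi\|_2\ge\cos\phi-\cos(\phi+\delta)\ge\delta^2/3.
\]
So $\mathcal S$ is empty or \eqref{eq:crit} holds. The frame of Step 1 is spread by \eqref{eq:rows}, and hence all its principal angles with some $Y\in\mathcal B$ are at most $\phi+\delta$. Together with \eqref{eq:near}, this proves (i).

For (ii), let $\mathcal S$ consist of the spread frames with $\|V^\top(I-ZZ^\top)V-I\cos^2\phi\|_2>\delta$. This norm is at most $2\mathcal E(V,\Omega)$ for every $\Omega$, so again $\mathcal S$ is empty or \eqref{eq:crit} holds. Thus $V^\top ZZ^\top V\to I\sin^2\phi$ for the frame of Step 1, and \eqref{eq:near} gives (ii). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:opt}}

For $\omega\in[-\pi,\pi]$ and $\tau\in[0,1]$, define
\[
r(\omega)=\operatorname{sign}(\omega)\min\{\Lambda|\omega|,\pi\}-\omega,\qquad\chi_\tau(e^{i\omega})=e^{i(\omega+\tau r(\omega))}.
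\]
The map $\chi_\tau$ of the unit circle fixes $\pm1$ and is $\Lambda$-Lipschitz for arc length. It is also $\Lambda$-Lipschitz for chord length, since $\sin\min\{\Lambda x,\pi/2\}\le\Lambda\sin x$ on $[0,\pi/2]$. The function $\chi_\tau-\mathrm{id}$ is bounded by $\pi\tau$ and is $C\Lambda\tau$-Lipschitz.

For $U,Q\in\cG$, put $S=2Q-I$ and $O=(I-2U)S$, and define
\[
\mathcal T_\tau(U,Q)=\tfrac12\bigl(I-\chi_\tau(O)S\bigr)=U-\tfrac12(\chi_\tau-\mathrm{id})(O)\,S.
\]
The principal vectors of $U$ and $Q$ give at most $K$ mutually orthogonal planes, one for each nonzero principal angle. On their orthogonal complement, $O=-I$ and $\mathcal T_\tau=U=Q$. On a plane in which $U$ lies at angle $\pi/2-\psi$ from $Q$, the matrix $O$ is the rotation by $-2\psi$. There $\mathcal T_\tau$ projects onto the line at angle $\pi/2-\psi'$ from $Q$, where
\begin{equation}\label{eq:angle}
\psi'=(1-\tau)\psi+\tau\min\{\Lambda\psi,\pi/2\}\ge\psi.
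\end{equation}
In particular $\mathcal T_\tau(U,Q)\in\cG$.

By Lemma~\ref{lem:normal} and the first formula for $\mathcal T_\tau$, the map is $\Lambda$-Lipschitz in $U$. By the second formula, it is $C\Lambda\tau$-Lipschitz in $Q$. It is $C$-Lipschitz in $\tau$, because at most $2K$ eigenvalues of $O$ differ from $-1$. These constants $C$ depend only on $K$. Set
\[
f_\Lambda(\bU)=\mathcal T_\tau(U_1,Q),\qquad\tau=\min\{1,\varepsilon\Delta\}.
\]
If $\Delta=0$, this equals $U_1$ for any choice of $Q$. So $f_\Lambda$ is well defined, and it is unanimous.

When $\Sigma$ changes to $\Sigma'$, Lemma~\ref{lem:dk} and Weyl's inequality give
\[
\tau\|Q-Q'\|_F\le3\varepsilon\|\Sigma-\Sigma'\|_F,\qquad|\tau-\tau'|\le2\varepsilon\|\Sigma-\Sigma'\|_F.
\]
Changing first $Q$ and then $\tau$ shows that $f_\Lambda$ is $C\varepsilon\Lambda$-Lipschitz in each $U_u$ with $u\ne1$. For $\varepsilon=1/C$ we obtain $f_\Lambda\in\cF_\Lambda$. The remaining claims follow from \eqref{eq:angle}. \hfill$\square$

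\section{Proof of Theorem~\ref{thm3}}\label{appC}

Since $\tr(XP)=\|XP\|_F^2$, we have $\ov(X,P)\le\sigma_2(XP)^2\le1$. The upper bound follows from Lemma~\ref{lem:conc} with $F=\one^\perp$, at the index given by Lemma~\ref{lem:sw}.

For the lower bound use $f_\Lambda$, and take $N_0\ge1+1/\varepsilon$. If $v\ne1$, then $\Sigma=(N-1)P+(U_v-P)$, so $\|Q-P\|_F\le C/N$ by Lemma~\ref{lem:dk}. Since $U_1=P$, Lemma~\ref{lem:opt} puts the output within $2C/N$ of $P$. Its overlap is at least $1/2$ when $N_0$ is large.

If $v=1$, then $Q=P$, $\Delta=N-1$ and $\psi_1=\pi/2$. For a unit vector $z\in P$ orthogonal to $\one$, we have $\psi_2\ge\|Yz\|$. The variable $\|Yz\|^2$ has mean $k/(n-1)$ and second moment at most three times its squared mean. By the Paley--Zygmund inequality, $\psi_2^2\ge1/(2n)$ with probability at least $1/12$. By Lemma~\ref{lem:opt}, the overlap is always at least $k^{-1}\sin^2\min\{\Lambda\psi_2,\pi/2\}$. Its expectation is therefore at least $c\min\{1,\Lambda^2/n\}$. \hfill$\square$

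\section{Auxiliary lemmas}\label{appD}

\begin{lemma}[\citealp{serre}]\label{lem:serre}
Let a homogeneous ideal of $\mathbb F_2[z_1,\dots,z_m]$ be stable under the Steenrod squares. Its zero set over the algebraic closure is a union of linear subspaces defined over $\mathbb F_2$. In particular, a nonzero homogeneous polynomial $q$ that divides $\Sq q$ is a product of linear forms over $\mathbb F_2$.
\end{lemma}

\begin{lemma}[\citealp{stong}]\label{lem:stong}
If $2\le r\le n/2$ and $2^a<n\le2^{a+1}$, then $w_1^{2^{a+1}-2}\ne0$ in $H^*(\cG_r(\mathbb R^n))$. Hence $w_1^{n-1}\ne0$ if $n$ is not a power of two. For $r=1$, $w_1^{n-1}\ne0$ for all $n$.
\end{lemma}

\begin{lemma}[\citealp{bekyy}, Theorem 2.15 and (2.33)]\label{lem:iso}
Let $W$ be as in Appendix~\ref{appB}, and let $m(x)=(x-\sqrt{x^2-4})/2$. With overwhelming probability, $\|W\|_2\le3$ and $|\lambda_j(W)-2|\le n^{-1/2}$ for $j\le K$. For deterministic unit vectors $a,b$ and $2+n^{-1/5}\le x\le C$, with overwhelming probability,
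\[
|a^\top(x-W)^{-1}b-m(x)a^\top b|\le n^{-2/5}.
\]
\end{lemma}

\begin{lemma}[Davis--Kahan, in the form of \citealp{yws}]\label{lem:dk}
For symmetric matrices $\Sigma$ and $\Sigma'$,
\[
\bigl(\lambda_K(\Sigma)-\lambda_{K+1}(\Sigma)\bigr)\|\Pi_K(\Sigma)-\Pi_K(\Sigma')\|_F\le3\|\Sigma-\Sigma'\|_F.
\]
\end{lemma}

\begin{lemma}[Functions of normal matrices]\label{lem:normal}
Let $B,B'$ be normal matrices. If $|\chi(a)-\chi(b)|\le\Lambda|a-b|$ for all eigenvalues $a$ of $B$ and $b$ of $B'$, then $\|\chi(B)-\chi(B')\|_F\le\Lambda\|B-B'\|_F$.
\end{lemma}

This last fact is standard. Eigenvectors $x$ of $B$ and $y$ of $B'$ satisfy $x^*(\chi(B)-\chi(B'))y=(\chi(a)-\chi(b))x^*y$, and it suffices to sum the squared moduli over two orthonormal eigenbases.

\end{document}
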